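# ON THE CHOICE OF A FROZEN WEIGHT FOR OVERDETERMINED SYSTEMS OF NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least squares problem for $F:R^n\to R^m$ with Lipschitz continuous Jacobian is replaced by a sequence of small problems for $WF$, the weight $W$ being frozen while each is solved. We ask which weight is best and how many weights are needed. Only weights are counted, not the work spent on the small problems.

Consider deterministic rules that use one weight computed from $F(z)$ and $F'(z)$, with $m>n\ge2$. In the worst case the weight $[F'(z)]^+$ gives at most first-order accuracy, a weight with $n$ rows at most second order, and a weight of rank below $m$ at most third order. An orthonormal basis for the columns of $[F'(z),F(z)]$ attains third order near every nondegenerate minimizer, whatever the residual and the rank of the Jacobian.

From any starting point, $O(\varepsilon^{-4/3})$ such weights and a quartic regularization reduce the gradient to $\varepsilon$. If the dimensions are unrestricted and the number of rows is bounded in terms of $n$, no deterministic strategy needs fewer in order of magnitude. Random weights, combined with global solution of the small problems, lower the count to $O(\varepsilon^{-4/5}\log^{2/5}(1/\varepsilon))$ with probability at least $0.98$.

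**Key words:** nonlinear least squares, weighted pseudoinverse, level function, large residual, cubic convergence, lower bound, random weights.

When equations greatly outnumber unknowns, it is attractive to compress the system once and iterate on the compressed version. Vaarmann [1] does this with the weight $W=[F'(x_0)]^+$ and proves that the iterates converge. Their limit solves $WF(x)=0$, so it depends on $x_0$ and is in general not a least squares solution. He also suggests recomputing the weight from time to time. This raises two questions. Which frozen weight leads closest to the least squares solution? How often must it be recomputed?

## METHODS

Let $F:R^n\to R^m$, $m>n$. All norms are Euclidean. Following [1], we write

$$T(x)=\tfrac12\|F(x)\|^2,\qquad T(x|W)=\tfrac12\|WF(x)\|^2, \tag{1}$$

and assume throughout that, for some $L>0$,

$$\|F'(x)-F'(y)\|\le L\|x-y\|\qquad\text{for all }x,y. \tag{2}$$

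No rank condition is imposed.

**1.** For $z\in R^n$ let the rows of $W_z$ be an orthonormal basis of the column space of $[F'(z),F(z)]$. We call $W_z$ the *bordered weight*. It has at most $n+1$ rows. Put

$$R_z(x)=(I-W_z^{\mathrm T}W_z)F(x).$$

**Lemma 1.** *We have $T(x)=T(x|W_z)+\frac12\|R_z(x)\|^2$, and*

$$0\le T(x)-T(x|W_z)\le\frac{L^2}8\|x-z\|^4,\qquad \|\nabla T(x)-\nabla T(x|W_z)\|\le\frac{L^2}2\|x-z\|^3 .$$

*Proof.* The identity is Pythagoras' theorem. By construction $R_z(z)=0$ and $R_z'(z)=0$, and $R_z'$ satisfies (2). Hence $\|R_z'(x)\|\le L\|x-z\|$ and $\|R_z(x)\|\le\frac L2\|x-z\|^2$. The difference of the gradients is $R_z'(x)^{\mathrm T}R_z(x)$. ∎

Neither $\|F\|$, $\|F'\|$ nor $\|[F']^+\|$ occurs in these bounds. For $\beta\ge0$ define

$$\Phi_z(x)=T(x|W_z)+\frac\beta4\|x-z\|^4, \tag{3}$$

and consider the process

$$x_{k+1}\in\operatorname{argmin}\{\Phi_{x_k}(x):\|x-x_k\|\le\tau\}. \tag{4}$$

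**Theorem 1.** *Let $M=\beta+L^2/2$, and suppose that:*

*1° for some $\mu>0$, $\langle\nabla T(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$ whenever $\|x-x^*\|\le3\tau/2$;*

*2° $M\tau^2\le\mu/5$ and $\|x_0-x^*\|\le\tau/2$.*

*Then the constraint in (4) is never active, and the errors $\xi_k=\|x_k-x^*\|$ satisfy*

$$\xi_{k+1}\le\min\Big\{\frac14\xi_k,\ \frac{2M}\mu\,\xi_k^3\Big\}.$$

*If, in addition, $F$ is twice continuously differentiable near $x^*$ and $\beta=L^2/4$, then*

$$\xi_{k+1}\le\Big(\frac{L^2}{4\mu}+o(1)\Big)\xi_k^3. \tag{5}$$

*Proof.* Assume inductively that $\xi_k\le\tau/2$. Write $y=x_{k+1}$, $h=y-x_k$, $s=\|h\|$ and $\Phi=\Phi_{x_k}$. The point $x^*$ is feasible in (4), so $\langle\nabla\Phi(y),y-x^*\rangle\le0$. Condition 1° and Lemma 1 give

$$\mu\,\xi_{k+1}\le\|\nabla T(y)-\nabla\Phi(y)\|\le Ms^3. \tag{6}$$

By 2°, $\xi_{k+1}\le s/5\le(\xi_k+\xi_{k+1})/5$. Thus $\xi_{k+1}\le\xi_k/4$ and $s\le5\xi_k/4<\tau$. Since $(5/4)^3<2$, the first assertion follows from (6).

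For the second, let $A=(I-W_{x_k}^{\mathrm T}W_{x_k})F''(x^*)(h,\cdot)$, so that $\|A\|\le Ls$. Then $R'_{x_k}(y)=A+o(s)$ and $R_{x_k}(y)=\frac12Ah+o(s^2)$. Therefore

$$\nabla T(y)-\nabla\Phi(y)=\Big(\frac12A^{\mathrm T}A-\frac{L^2s^2}4I\Big)h+o(s^3).$$

The eigenvalues of $A^{\mathrm T}A$ lie in $[0,L^2s^2]$, so the matrix in parentheses has norm at most $L^2s^2/4$. Now use the first inequality in (6) and $s\le\xi_k+\xi_{k+1}=(1+o(1))\xi_k$. ∎

**Remark 1.** Condition 1° holds for small $\tau$ at every stationary point where $T$ has a continuous, positive definite Hessian. For quadratic $F$ and $\beta=L^2/4$ the remainders in the proof vanish, and $\xi_{k+1}\le\frac{L^2}{4\mu}(\xi_k+\xi_{k+1})^3$.

We next show that the order, the constant in (5) and the number of rows are all best possible. A *one-weight rule* is a deterministic procedure that first chooses $W$ from $z$, $F(z)$ and $F'(z)$. It is then given the entire function $WF$ and returns a point $y$, computed in any manner.

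**Theorem 2.** *Let $m>n\ge2$, $L,\mu>0$ and $z=0$, and fix a one-weight rule. In each case below and for all sufficiently small $\sigma>0$, there is a quadratic $F$ satisfying (2) with the following properties. On the ball $\|x\|\le\sqrt\sigma$ we have $\frac\mu2I\preceq\nabla^2T\preceq2\mu I$, and $T$ has a stationary point $x^*$ with $\|x^*\|\le2\sigma$. Moreover:*

*1° if the rule uses weights of rank less than $m$, then $\nabla^2T=\mu I+o(1)$ on that ball, $\|x^*\|=(1+o(1))\sigma$, and*

$$\|y-x^*\|\ge\Big(\frac{L^2}{4\mu}-o(1)\Big)\sigma^3;$$

*2° if it uses weights of rank at most $n$, then $\|y-x^*\|\ge L\sigma^2/(11\sqrt\mu)$;*

*3° if it uses $W=[F'(z)]^+$, then $\|y-x^*\|\ge\sigma/11$.*

*Proof.* Let $e_j$ denote the coordinate vectors. Put $a=\sigma e_1$ and

$$F_0(x)=\big(\sqrt\mu\,(x-a),\ r,\ 0,\dots,0\big),$$

where $r=0$ in case 1° and $r=\mu/(4L)$ otherwise. The minimizer for $F_0$ is $a$. Let $W$ be the weight chosen for $F_0$, and let $u$ be a unit vector with $Wu=0$. Denote by $v$ the vector of its first $n$ coordinates, and by $t$ the next coordinate.

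We compare $F_0$ with $F=F_0+qu$, where $q$ is one of $q_1,-q_1,q_2$ and

$$q_1(x)=\tfrac L2\langle x,e_1\rangle^2,\qquad q_2(x)=L\langle x,e_1\rangle\langle x,e_2\rangle .$$

These maps satisfy (2). They share $F(0)$, $F'(0)$ and $WF$ with $F_0$, so the rule returns the same $y$ for all of them. Direct differentiation gives, uniformly in $u$ and in $\|x\|\le\sqrt\sigma$,

$$\nabla^2T(x)=\mu I+rt\,\nabla^2q+O(\sqrt\sigma),\qquad \nabla T(a)=\sqrt\mu\,q(a)\,v+\big(rt+q(a)\big)\nabla q(a).$$

In particular $\|\nabla T(a)\|\le Lr\sigma+O(\sigma^2)$. By strong convexity, $T$ has a unique stationary point $x_q$ in the ball, and

$$\frac{\|\nabla T(a)\|}{\mu+Lr+o(1)}\le\|x_q-a\|\le\frac{\|\nabla T(a)\|}{\mu-Lr-o(1)}. \tag{7}$$

The upper bound locates $x_q$ as asserted. On one of the problems $F_0$ and $F$, the error of $y$ is at least $\|x_q-a\|/2$. It remains to choose $u$ and $q$.

In case 1° take any $u$. The two gradients $\nabla T(a)$ belonging to $q=\pm q_1$ have mean $\frac12L^2\sigma^3e_1$. One of them therefore has norm at least $\frac12L^2\sigma^3$.

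In case 2° we can take $u$ in the span of $e_1,\dots,e_{n+1}$. If $r|t|\ge\sqrt\mu\,\sigma/4$, then $q_2$ gives $\|\nabla T(a)\|=Lr|t|\sigma\ge L\sqrt\mu\,\sigma^2/4$. Otherwise $\|v\|=1-o(1)$, and $q_1$ gives

$$\|\nabla T(a)\|\ge\tfrac12L\sqrt\mu\,\sigma^2\|v\|-Lr|t|\sigma-O(\sigma^3)\ge\big(\tfrac14-o(1)\big)L\sqrt\mu\,\sigma^2 .$$

In case 3° take $u=e_{n+1}$ and $q=q_2$, so that $\|\nabla T(a)\|=\mu\sigma/4$.

In each case the lower bound in (7) completes the proof. ∎

**2.** Now let $x_0$ be arbitrary, with $T(x_0)\le\Delta$. We seek a point with $\|\nabla T\|\le\varepsilon$. The difficulty of this task is measured by

$$N=\Delta L^{2/3}\varepsilon^{-4/3},$$

which does not change when $x$ and $F$ are rescaled.

**Theorem 3.** *Let $\beta=L^2$, and let each $x_{k+1}$ be any point such that*

*1° $\Phi_{x_k}(x_{k+1})\le\Phi_{x_k}(x_k)$;*

*2° $\|\nabla\Phi_{x_k}(x_{k+1})\|\le\varepsilon/4$.*

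*Then $\|x_{k+1}-x_k\|^3\le\varepsilon/(2L^2)$ for some $k\le21N$, and for this $k$ we have $\|\nabla T(x_{k+1})\|\le\varepsilon$.*

*Proof.* Such points exist because $\Phi_{x_k}$ is coercive. Put $s=\|x_{k+1}-x_k\|$. Since $\Phi_{x_k}(x_k)=T(x_k)$, Lemma 1 yields

$$T(x_{k+1})\le\Phi_{x_k}(x_{k+1})-\frac{L^2}8s^4\le T(x_k)-\frac{L^2}8s^4,\qquad \|\nabla T(x_{k+1})\|\le\frac\varepsilon4+\frac32L^2s^3 .$$

The second estimate justifies the stopping test. By the first, each step that fails the test lowers $T$ by more than $2^{-13/3}\varepsilon^{4/3}L^{-2/3}>\Delta/(21N)$. ∎

To compare this with every other way of choosing weights, define a *weighting strategy* as follows. In round $k$ it selects a point $z_k$ and receives $F(z_k)$ and $F'(z_k)$. It then selects a matrix $W_k$ with at most $\nu(n)$ rows and receives the entire function $W_kF$. Here $\nu$ is an arbitrary prescribed function. The strategy knows $n,m,L,\Delta,\varepsilon$ and $x_0$, remembers everything, and computes at no cost. Its output is regarded as one further point $z_k$.

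Theorem 3 describes a strategy with $\nu(n)=n+1$ and at most $21N+1$ rounds.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $K=\lfloor cN\rfloor\ge1$. For every $\nu$ and every deterministic weighting strategy there is a $C^\infty$ map $F$, with $n=16K^2$ and a suitable $m$, such that (2) holds, $T(x_0)\le\Delta$ at $x_0=0$, and*

$$\|\nabla T(z_k)\|>\varepsilon,\qquad k=1,\dots,K.$$

*Proof.* We use a chain of the kind introduced in [2]. The point is to write it as a sum of squares in such a way that knowing some terms everywhere reveals only one further link.

*The components.* Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,\frac14]$ and $\chi=1$ on $[\frac12,\infty)$. Let $d=16K$. Write $x=(x^1,\dots,x^K)$ with $x^i\in R^d$, and put

$$y^i=x^i/\sqrt{1+\|x^i\|^2}.$$

We say that $x$ *touches* the pair $(i,a)$ if $y^i_a>\frac14$. Since $\|y^i\|<1$, a point touches at most 15 pairs for each $i$.

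Given labels $a_1,\dots,a_K\in\{1,\dots,d\}$, put $t_i=y^i_{a_i}$, $t_0=1$ and $t_{K+1}=0$. Let $f$ have the following $m_0=2n+K+1$ components, where $1\le i\le K$:

$$\tfrac14x,\qquad g_i=\Big(61-4\sum_a\chi(y^i_a)^2\Big)^{1/2},\qquad f_0=(2-t_1)^{1/2},$$

$$f_{i,a}=2\chi(y^i_a)\quad(a\ne a_i),\qquad f_{i,a_i}=\chi(t_i)(2-t_{i+1})^{1/2}.$$

All radicands lie in $[1,61]$. For $F=Uf$, where $U$ has orthonormal columns,

$$2T(x)=61K+4+\frac{\|x\|^2}{16}-\sum_{i=0}^K\chi(t_i)^2(2+t_{i+1}),\qquad T(0)\le32K. \tag{8}$$

*Smoothness.* Let dots denote derivatives along a line with direction $h=(h^1,\dots,h^K)$. Then $\|\dot y^i\|\le\|h^i\|$ and $\|\ddot y^i\|\le6\|h^i\|^2$. The vector $X=(\chi(y^i_a))_a$ satisfies

$$\|X\|^2\le15,\qquad\|\dot X\|\le\|\chi'\|_\infty\|\dot y^i\|,\qquad\|\ddot X\|\le\|\chi''\|_\infty\|\dot y^i\|^2+\|\chi'\|_\infty\|\ddot y^i\|.$$

Hence the second derivative of $(g_i,f_{i,1},\dots,f_{i,d})$ has norm at most an absolute constant times $\|h^i\|^2+\|h^{i+1}\|^2$, where $h^{K+1}=0$. Likewise $|\ddot f_0|$ is at most a constant times $\|h^1\|^2$. Summation and polarization show that $F'$ has an absolute Lipschitz constant $\ell$.

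*The gradient.* We claim that

$$\|\nabla T(x)\|\ge1/32\qquad\text{whenever }t_K\le1/4. \tag{9}$$

Take the least $i\ge1$ with $t_i<\frac12$. Write $t=t_i$, $a=a_i$, $y^i=te_a+y_\perp$ and $w=(1-\|y^i\|^2)^{1/2}$. Then $x^i=y^i/w$ and $\nabla_{x^i}t=w(e_a-ty^i)$. By (8),

$$v:=2\nabla_{x^i}T=\frac{y^i}{8w}-\gamma w(e_a-ty^i),\qquad\gamma=\chi(t_{i-1})^2+2\chi(t)\chi'(t)(2+t_{i+1})\ge1 .$$

Thus $v=v_ae_a+\kappa y_\perp$, where

$$v_a=\frac t{8w}-\gamma w(1-t^2),\qquad\kappa=\frac1{8w}+\gamma wt .$$

If $t\le-\frac12$, then $-v_a\ge\frac1{16}$. If $|t|<\frac12$ and $w\ge\frac12$, then $-v_a\ge\frac38-\frac18$. In the remaining case $|t|<\frac12$ and $w<\frac12$, so $\|y_\perp\|^2=1-w^2-t^2>\frac12$ and

$$\frac14<\frac1{8w}=(1-t^2)\kappa+tv_a\le\Big(\sqrt2+\frac12\Big)\|v\|.$$

So $\|v\|\ge\frac1{16}$ in all cases, which proves (9).

*The answers to the strategy.* Let $m=m_0+K\nu(n)$. Fix in advance the columns of $U$ belonging to $\frac14x$, the $g_i$ and $f_0$. The labels and the remaining columns are chosen during the run.

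When $z_k$ is announced, choose $a_k$ so that none of $z_1,\dots,z_k$ touches $(k,a_k)$. This is possible because $15k<d$. To each pair touched for the first time, assign a unit column orthogonal to all columns assigned so far and to all rows of $W_1,\dots,W_{k-1}$.

Let $F_k$ be the sum of the components that now have columns, each multiplied by its column. This function is already determined. Indeed, a touched pair $(i,a)$ with $i\ge k$ has $a\neq a_i$, by the rule for choosing labels. For $i<k$ the component $f_{i,a}$ depends only on $a_i$ and $a_{i+1}$, which have been chosen. We answer with $F_k(z_k)$ and $F_k'(z_k)$, and then with $W_kF_k$.

After round $K$, complete $U$ with columns orthogonal to the rows of all the weights. Every component occurring in $F-F_k$ vanishes at $z_k$ together with its gradient, and its column is annihilated by $W_k$. All answers were therefore correct for $F$. No $z_k$ touches $(K,a_K)$, so (9) holds at every $z_k$.

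*Scaling.* Carry out the construction with $(L/\ell)\delta^2F(x/\delta)$ in place of $F$, where $(L/\ell)^2\delta^3=64\varepsilon$. Then (2) holds, and the gradients at the points $z_k$ have norm at least $2\varepsilon$. Also

$$T(0)\le32K(L/\ell)^2\delta^4=2^{13}\ell^{2/3}K\Delta/N.$$

Hence $c=2^{-13}\ell^{-2/3}$ will do. ∎

**3.** The restriction to deterministic strategies in Theorem 4 is essential. Let $G$ be a $p\times m$ matrix with independent normal entries of mean $0$ and variance $1/p$. We use the following consequence of Dudley's inequality and the matrix deviation inequality [3, Theorems 8.1.3 and 9.1.1]. If $V$ is a subset of the unit ball of $R^m$ with covering numbers $\mathcal N(V,t)$, then

$$\mathbb E\sup_{u\in V}\big|\|Gu\|-\|u\|\big|\le\frac C{\sqrt p}\Big(1+\int_0^1\sqrt{\log\mathcal N(V,t)}\,dt\Big). \tag{10}$$

Here and below $C$, $C_0$, $C_1$ are absolute constants.

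**Lemma 2.** *Let $V\subset R^m$ be the image, under a $\lambda$-Lipschitz map, of a subset of a ball of radius $\rho$ in $R^D$. Let $b>0$, $0<\eta\le1$ and $p\ge C_0D\eta^{-2}\log(2+\lambda\rho/b)$. Then, with probability at least $0.99$,*

$$\big|\|Gu\|^2-\|u\|^2\big|\le\eta\max\{\|u\|^2,b^2\}\qquad\text{for all }u\in V.$$

*Proof.* The map $u\mapsto u/\max\{\|u\|,b\}$ is $1/b$-Lipschitz. It sends $V$ onto a subset $V'$ of the unit ball with $\mathcal N(V',t)\le(1+2\lambda\rho/(bt))^D$. By (10) and Markov's inequality, $|\|Gu\|-\|u\||\le\eta/3$ on $V'$ with the stated probability. Hence $|\|Gu\|^2-\|u\|^2|\le\eta$ on $V'$, and the claim follows by homogeneity. ∎

**Theorem 5.** *Let $N\ge2$. There is a randomized weighting strategy with $\nu(n)=n+1$ that uses at most*

$$C_1N^{3/5}(\log N)^{2/5}$$

*rounds. For all $n$, $m$ and every $F$ satisfying (2) and $T(x_0)\le\Delta$, it returns a point with $\|\nabla T\|\le\varepsilon$ with probability at least $0.98$.*

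*Proof.* After translating and rescaling, we may assume $x_0=0$, $L=\varepsilon=1$ and $\Delta=N$. Put

$$\eta=\tfrac12(N^{-1}\log N)^{3/10},\qquad\delta=(8\eta)^{-1/3},\qquad\rho=8N .$$

Take $p$ to be a sufficiently large absolute multiple of $n\eta^{-2}\log N$. The strategy first learns $GF$, using the rows of $G$ as weights, $n+1$ at a time. This takes $O(\eta^{-2}\log N)$ rounds.

*A global model.* One round with the bordered weight $W_0$ at the origin makes the function

$$S(x)=T(x|W_0)+\tfrac12\|GR_0(x)\|^2$$

available. The map $R_0$ does not depend on $G$ and is $\rho$-Lipschitz for $\|x\|\le\rho$. Lemma 2 with $b=\sqrt N$ gives, with probability at least $0.99$,

$$|S(x)-T(x)|\le\eta\max\{T(x),N\}\qquad(\|x\|\le\rho). \tag{11}$$

*Local models.* Let $Q_z(x)=F(x)-F(z)-F'(z)(x-z)$ and $E=G^{\mathrm T}G-I$. One round with $W_z$ makes the function

$$S_z(x)=\tfrac12\big(\|W_zF(x)\|^2-\|W_zQ_z(x)\|^2+\|GQ_z(x)\|^2\big)$$

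available. Since $R_z=(I-W_z^{\mathrm T}W_z)Q_z$, we have $S_z=T+\frac12Q_z^{\mathrm T}EQ_z$.

Consider the vectors

$$u=Q_z(z+h)+Q_z'(z+h)g,\qquad\|z\|\le\rho,\quad\|h\|\le\delta,\quad\|g\|\le\delta .$$

By (2) they have norm at most $2\delta^2$ and are $7\delta$-Lipschitz in $(z,h,g)\in R^{3n}$. Lemma 2 with $b=2\delta^2$ shows that, with probability at least $0.99$, all of them satisfy $|u^{\mathrm T}Eu|\le4\eta\delta^4$. Subtracting the values for $g$ and $-g$ gives $|Q_z^{\mathrm T}EQ_z'g|\le2\eta\delta^4$. Therefore

$$\|\nabla S_z(x)-\nabla T(x)\|\le2\eta\delta^3=\tfrac14\qquad(\|z\|\le\rho,\ \|x-z\|\le\delta). \tag{12}$$

This holds for all $z$ simultaneously, so $z$ may depend on $G$. From now on assume (11) and (12).

*The iteration.* Let $x_1$ minimize $S(x)+\frac14\|x\|$ over $\|x\|\le\rho$. For $k\ge1$ let $x_{k+1}$ minimize $S_{x_k}(x)+\frac34\|x-x_k\|$ over $\|x-x_k\|\le\delta$. Stop as soon as $\|x_{k+1}-x_k\|<\delta$.

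Put $P(x)=T(x)+\frac14\|x\|$. We have $S(x_1)+\frac14\|x_1\|\le S(0)\le N$. Since $\eta\le\frac12$, (11) gives first $T(x_1)\le2N$ and then $P(x_1)\le2N$.

Suppose $P(x_k)\le2N$. Then $\|x_k\|\le\rho$ and (12) applies. If the iteration stops, optimality gives $\|\nabla S_{x_k}(x_{k+1})\|\le\frac34$, so $\|\nabla T(x_{k+1})\|\le1$. Otherwise $S_{x_k}$ decreases by at least $3\delta/4$. By (12), $T$ then decreases by at least $\delta/2$, and so $P$ decreases by at least $\delta/4$.

Thus $P\le2N$ at all iterates before the last. At these points (11) gives $|S-T|\le2\eta N$, and the choice of $x_1$ implies $P(x_k)\ge P(x_1)-4\eta N$. The number of steps before the last is therefore at most

$$16\eta N/\delta=32\eta^{4/3}N.$$

The strategy is cut off if it exceeds this number. In all it uses $O(\eta^{-2}\log N+\eta^{4/3}N)$ rounds, which is the stated bound. ∎

## MOTIVATION OF METHODS

The weight $[F'(z)]^+$ used in [1] defines the natural level function of Deuflhard [4]. It discards the part of $F$ orthogonal to the range of $F'(z)$. At a least squares solution that part is the whole residual, so the term $\sum_iF_i\nabla^2F_i$ of the Hessian is lost. One more row restores it. What is then discarded vanishes to second order and enters $T$ only through its square. A similar doubling of accuracy underlies Wigner's $2n+1$ rule in perturbation theory.

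Reducing the number of equations by projection is an established idea; see Yuan [5]. The closest work is that of Hokanson [6] and of Hokanson and Magruder [7], who solve sequences of orthogonally projected nonlinear problems. Their subspaces are specially structured and are chosen to contain the range of the Jacobian approximately. I know of no convergence order or bound on the number of projections for these schemes. Theorems 1 and 2 show that the range of the current Jacobian alone gives at most first order, whereas adjoining the residual gives third order.

Under (2), methods that see only linearizations of $F$ have complexity of order $\varepsilon^{-2}$. The upper bound is due to Nesterov [8], and Yudin and Gasnikov [9] prove a matching lower bound for methods of Gauss–Newton type. Both use a stationarity measure for the unsquared norm. A round here supplies more than a linearization, so there is no conflict. In particular, the hard instances in [9] have one equation and would be revealed by a single weight.

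The exponent $4/3$ is familiar from general minimization with Lipschitz third derivatives [2, 10], and the counting argument in Theorem 3 is that of [10]. Here $F$ need not have second derivatives, and the count involves neither the norm nor the condition number of the Jacobian.

Theorem 4 borrows from [2] the chain and the map into a ball. Its additional ingredient is the splitting into components whose directions in $R^m$ are disclosed one group at a time. Lemma 2 is a standard type of embedding result (compare [11]). Applying a random matrix only to a quadratic remainder follows the iterative Hessian sketch [12].

## ASPECTS OF NUMERICAL REALIZATION

Counting weights is appropriate when $WF$, once formed, is much cheaper than $F$. A typical case is $F(x)=A\psi(x)-b$, with an expensive linear operator $A$ and a cheap nonlinear parametrization $\psi$. A bordered weight then costs $n+1$ products with $A$, one QR factorization of an $m\times(n+1)$ matrix, and at most $n+1$ products with $A^{\mathrm T}$. Afterwards $WF=(WA)\psi-Wb$ is evaluated without $A$. If $WF$ can be obtained only by evaluating $F$, no saving of evaluations is claimed.

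Minimizing (3) is a least squares problem with at most $n+2$ equations, and its residual may be large. It should be solved by a descent method.

The saving in Theorem 3 need not increase the order of the total number of steps. Suppose $\|F'\|\le K_0$ on $\{T\le\Delta\}$. For $\beta=L^2$ we have

$$T\le\Phi_z=\tfrac12\|\tilde F\|^2,\qquad \tilde F=\big(W_zF,\ L\|x-z\|^2/\sqrt2\big).$$

The Jacobian $\tilde F'$ is $\sqrt3L$-Lipschitz. On $\{\Phi_z\le\Delta\}$ we also have $\|\tilde F\|\le\sqrt{2\Delta}$ and $\|\tilde F'\|^2\le K_0^2+4L\sqrt\Delta$. Hence $\nabla\Phi_z$ has Lipschitz constant $\Lambda=K_0^2+7L\sqrt\Delta$ on segments in this set.

Start from $z$ and take gradient steps with step size $1/\Lambda$. Each lowers $\Phi_z$ by at least $\varepsilon^2/(32\Lambda)$ until condition 2° of Theorem 3 is met. A change of weight never raises the current value. All inner runs together therefore take at most $32\Lambda\Delta\varepsilon^{-2}$ steps. This has the order of the usual bound for the gradient method on the full problem.

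## NUMERICAL ILLUSTRATION

The following example can be checked by hand. Let $F(x)=(x,\,1+x^2,\,x^2)$, so that $x^*=0$. Three methods map $z$ to $y$ as follows.

1. The Gauss–Newton method gives $y=(-2z+4z^3)/(1+8z^2)$.
2. The frozen weight $[F'(z)]^+$ leads to $4zy^2+y+2z=0$. We take the root nearest to $z$.
3. The process (4) with $\beta=0$ and $\tau=0.3$ leads to $3y+4y^3=2(y-z)^3/(1+2z^2+2z^4)$.

| Method | $x_0$ | $x_1$ | $x_2$ | $x_3$ |
|---|---|---|---|---|
| 1 | $0.1$ | $-0.18$ | $0.27$ | $-0.29$ |
| 2 | $0.1$ | $-0.22$ | no real root | – |
| 3 | $0.1$ | $-6.7\cdot10^{-4}$ | $2.0\cdot10^{-10}$ | $-5.1\cdot10^{-30}$ |

The solution repels the first two methods with multiplier $-2$, while the third satisfies $y\sim-\frac23z^3$.

Three matters remain unsettled. Theorem 2 does not cover the local order of rules that retain earlier weights. Theorem 4 lets $n$ grow with $N$, so it gives no bound for fixed $n$. Finally, I do not know whether the exponent $3/5$ in Theorem 5 is optimal.
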